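\documentclass[english]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Xo}{X^{\mathrm{out}}}
\newcommand{\Xin}{X^{\mathrm{in}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\tr}{\operatorname{Tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{question*}{Question}

\begin{document}

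\title{Bias and Horizon Shrinkage in Tabular TD Learning\\ with Constant Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tabular TD(0) with a constant stepsize $\alpha$ and discount factor $\gamma$, run along a single trajectory, has a biased limit. We ask whether this limit is the value function of something else. For every finite irreducible chain without self-transitions and every $\alpha\in(0,1]$, we show that the long-run average prediction solves the Bellman equation of an explicit effective transition operator. The distance from this operator to the true kernel is controlled by the correlation between the first and last states of an excursion, irrespective of the mixing time. This gives a bias bound that is attained with equality for every $\alpha$ and $\gamma$.

For reversible chains the operator is determined by effective resistances, and the stepsize can only shorten the horizon. On every tree, the discount factor is replaced by exactly $\gamma(1-\alpha)/(1-\alpha\gamma^2)$. On a large planar torus, as $\gamma\to1$, the horizon is multiplied by $\frac{\pi-\alpha(\pi-2)}{\pi+\alpha(\pi-2)}$. Chains with self-transitions reduce exactly to their jump chains. It follows that, on every finite irreducible chain, the bias series converges for all $\alpha\in(0,1]$, and the bias in the stationary $L^2$ norm is at most $3\alpha$ times the range of possible returns.
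\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the tabular Temporal Difference (TD) iteration \cite{Sut88}
\begin{equation}
\theta_{k+1}=\theta_k+\alpha\big(r(s_k)+\gamma\theta_k(s_{k+1})-\theta_k(s_k)\big)\one_{s_k},\qquad k=0,1,2,\ldots
\label{eq:td}
\end{equation}
Here $(s_k)$ is one trajectory of a finite Markov chain with kernel $P$, $r$ is a reward function, $\gamma\in(0,1)$ is the discount factor, $\one_s$ is the indicator vector of $s$, and $\alpha\in(0,1]$ is fixed. The iteration is meant to estimate the value function $V=(I-\gamma P)^{-1}r$.

Huo, Chen and Xie \cite{HCX22} treat \eqref{eq:td} as an instance of linear stochastic approximation (LSA) with Markovian data. They prove that the stationary mean of LSA is biased in general, and they expand the bias as a power series for small $\alpha$. They also observe that tabular TD has no bias in a \emph{semi-simulator}, where $s_{k+1}$ in \eqref{eq:td} is replaced by a fresh draw from $P(s_k,\cdot)$. The whole bias of \eqref{eq:td} therefore has a single cause: the entry that is read at step $k$ is the entry that is written at step $k+1$. Such a specific cause suggests that the biased limit has a structure of its own.

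\begin{question*}
For which dynamics, and for which horizon, is the limit of constant-stepsize TD(0) the correct value function?
\end{question*}

We answer this question for all $\alpha\in(0,1]$. Let $w(v)$ be the long-run average of the predictions $\theta_k(v)$ made at the times when $s_k=v$. The Polyak--Ruppert limit $\E[\theta_\infty]$ differs from $w$ by an explicit term, which vanishes on cycles, tori and other symmetric graphs. The first three results below concern chains without self-transitions.

\paragraph*{An effective Bellman equation.}
We construct operators $P_t$, depending only on $P$ and a scalar $t$, such that
\[
w=r+\gamma P_{\alpha\gamma}\,w .
\]
Each $P_t$ is a contraction that preserves constants and the stationary distribution. Its Dirichlet form is within a factor $\frac{1+t\kappa}{1-t\kappa}$ of that of $P$. The number $\kappa\in[0,1]$ measures how well the route by which the chain returns to a state predicts the route by which it left. We deduce a bound on $w-V$ with the best possible constant.

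\paragraph*{Reversible chains and horizon shrinkage.}
If $P$ is reversible, then $P_t$ is self-adjoint and increases with $t$. It lies between two M\"obius transforms of $P$, whose parameters are given by effective resistances. Replacing $P$ by such a transform amounts to lowering the discount factor. Trees are exactly the chains on which the effect is largest. On any tree, including any birth--death chain without holding,
\begin{equation}
w=\frac{(I+\alpha\gamma P)(I-\gamma'P)^{-1}r}{1-\alpha\gamma^2},\qquad \gamma'=\frac{\gamma(1-\alpha)}{1-\alpha\gamma^2}.
\label{eq:tree-intro}
\end{equation}

\paragraph*{Gridworlds.}
On the discrete torus, $\E[\theta_\infty]$ is a rescaled value function with a smaller discount factor, up to an error of $4\alpha\|r\|$. This error does not grow with the horizon, the side length or the dimension. For a large planar torus and $\gamma$ close to one, the horizon is multiplied by
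\begin{equation}
\frac{\pi-\alpha(\pi-2)}{\pi+\alpha(\pi-2)}.
\label{eq:grid-intro}
\end{equation}
At $\alpha=1$ this is $1/(\pi-1)$, a constant known from vacancy diffusion in crystals and from the 15 puzzle.

\paragraph*{General chains.}
A chain with self-transitions reduces exactly to its jump chain. Consequently, on every finite irreducible chain, the series of \cite{HCX22} converges for all $\alpha\in(0,1]$, and
\[
\|\E[\theta_\infty]-V\|\le 3\alpha\,\frac{\max r-\min r}{1-\gamma}
\]
in the stationary $L^2$ norm.

\paragraph*{Paper Organization:}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the setting. The theorems are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:outline} explains the main ideas of the proofs, and Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in Appendix~\ref{sec:proofs}.

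\section{Related Work}
\label{sec:related}

\subsection{Bias of Stochastic Approximation with Constant Stepsizes}

The closest work is \cite{HCX22}. Its bias expansion (Theorem 4.3 there) holds for stepsizes below a threshold that depends on the mixing time and on the conditioning of the problem. Its bound in terms of the spectral gap (Theorem 4.4 there) requires a reversible data chain. For TD the data are the pairs $(s_k,s_{k+1})$, which are not reversible except in trivial cases. From that paper we borrow the idea of writing stationarity equations for the mean of the iterate conditioned on the current state.

The semi-simulator result is extended to realizable linear TD in \cite{HCX23}. The leading bias coefficient is studied further in \cite{LM23,AG24,LNS25}, and \cite{ZZS26} develops inference around the biased stationary mean of TD. These papers cover far more general recursions than ours. Their descriptions of the bias are expansions around $\alpha=0$.

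\subsection{Exact and Mixing-Free Analyses of TD Learning}

Singh and Dayan \cite{SD98} derive exact recursions for the bias and variance of tabular TD with updates made between episodes. Hu and Syed \cite{HS19} express the first two moments of Markovian TD through a jump linear system. Their formulas allow the limit to be computed for a given instance, but they do not describe its sign or its dependence on the geometry of the chain. Dirichlet forms appear in the analysis of the mean TD flow on reversible chains in \cite{Oll18}.

Peng \cite{Pen26} recently obtained sup-norm bounds for tabular TD that contain no mixing-time factor. For rewards in $[0,1]$ and $\alpha\lesssim1-\gamma$, the bound there on the stochastic error of the last iterate is of order $\sqrt\alpha/(1-\gamma)+\alpha/(1-\gamma)^2$, up to logarithms. We study only the bias, and in a weaker norm. For that quantity we find the exact structure and the sharp order $\alpha/(1-\gamma)$, with no restriction on $\alpha\in(0,1]$.

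\subsection{Vacancy Diffusion, Networks and Contractions}

Unrolling \eqref{eq:td} backward in time produces a token that sits on the entry being evaluated; a particle representation of this kind is used in \cite{Pen26}. When the reversed trajectory steps onto the token, the token slides with probability $\alpha$ to the site just vacated. For $\alpha=1$ this is the motion of an atom displaced by a vacancy in a crystal, or of a tile in the 15 puzzle.

The slowdown of that motion is the correlation factor of Bardeen and Herring \cite{BH51}, which was evaluated on lattices by means of resistor networks in \cite{CH56}. Its planar value $1/(\pi-1)$ is classical; see \cite{BH88} and, for a rigorous treatment on the torus, \cite{CH19}. Neither this constant nor the lattice formula $\frac{1-\kappa}{1+\kappa}$ for correlation factors is new. To our knowledge, their connection with TD is new, as are the operator identities and inequalities for general chains.

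Our operator $P_t$ is the transfer function of a contraction, a standard construction in operator theory \cite{SF70}, and \eqref{eq:harnack} below is a form of Harnack's inequality. The network quantities that we use are blocks of the transfer current matrix \cite{BP93,LP16}.

\section{Set-up and Assumptions}
\label{sec:setup}

\subsection{Problem Set-up}

The state space $\cS$ has $n\ge2$ elements and the stationary distribution is $\mu$. For $\eta\in[0,1)$ we write $V_\eta=(I-\eta P)^{-1}r$, so that $V=V_\gamma$. When $P$ is irreducible, the limits
\begin{equation}
\E[\theta_\infty]:=\lim_{k\to\infty}\frac1k\sum_{j<k}\theta_j,
\qquad
w(v):=\lim_{k\to\infty}\frac{\sum_{j<k}\theta_j(v)\one\{s_j=v\}}{\sum_{j<k}\one\{s_j=v\}}
\label{eq:limits}
\end{equation}
exist almost surely, are deterministic, and do not depend on $(s_0,\theta_0)$; see Lemma~\ref{lem:stationary}. The first is the mean of the stationary iterate. The second is the mean of its entry $v$ given that the chain is at $v$.

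\subsection{Assumptions}

\begin{assumption}\label{as:irr}
The kernel $P$ is irreducible, $\gamma\in(0,1)$ and $\alpha\in(0,1]$.
\end{assumption}

Periodic chains are allowed. The next assumption is removed in Section~\ref{sec:loops}.

\begin{assumption}\label{as:loop}
$P(v,v)=0$ for all $v\in\cS$.
\end{assumption}

The last assumption is needed only for the results on horizon shrinkage.

\begin{assumption}\label{as:rev}
$n\ge3$, and $\mu(u)P(u,v)=\mu(v)P(v,u)$ for all $u,v\in\cS$.
\end{assumption}

\subsection{Notations}

Let $c(u,v)=\mu(u)P(u,v)$, and call $(u,v)$ an \emph{edge} if $c(u,v)>0$. Functions on states carry the inner product of $L^2(\mu)$, and functions on edges carry that of $\cH=L^2(c)$. Norms, adjoints and the semidefinite order $\preceq$ refer to these inner products. Define isometries $S,T:L^2(\mu)\to\cH$ by
\[
(Sf)(u,v)=f(u),\qquad (Tf)(u,v)=f(v).
\]
Then $(S^*\phi)(u)=\sum_vP(u,v)\phi(u,v)$ and $S^*T=P$. The operator $Q=I-SS^*$ is the orthogonal projection onto $\cH_0=\ker S^*$.

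The TD error of the true value function and its variance are
\[
\delta^*(u,v)=r(u)+\gamma V(v)-V(u),\qquad \sigma^2=\|\delta^*\|^2 .
\]
By the Bellman equation, $\delta^*=\gamma QTV$ and $\sigma^2=\gamma^2(\|V\|^2-\|PV\|^2)$. We also write $\spn(r)=\max r-\min r$ and $\tau_v=\min\{k\ge0:s_k=v\}$. The symbols $\PP_y$ and $\E_y$ refer to the chain started at $y$.

\section{Main Results}
\label{sec:main}

Sections~\ref{sec:effective} and~\ref{sec:sharp} identify the limit and bound its bias. Sections~\ref{sec:reversible} and~\ref{sec:grid} treat reversible chains and tori. Section~\ref{sec:loops} handles self-transitions.

\subsection{The Effective Bellman Equation}
\label{sec:effective}

Start the chain at $v$ and let $\tau\ge1$ be the time of its first return to $v$. Set $\Xo_v=s_1$ and $\Xin_v=s_{\tau-1}$.

\begin{definition}
The \emph{excursion operator} $K:\cH\to\cH$ is
\[
(K\phi)(u,v)=\E\big[\phi(v,\Xo_v)\mid \Xin_v=u\big].
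\]
The \emph{excursion correlation} is $\kappa=\|KQ\|$. For $|t|<1$, the \emph{effective operator} is
\[
P_t=S^*K(I-tQK)^{-1}S .
\]
\end{definition}

Lemma~\ref{lem:K} shows that $\|K\|\le1$ and $P_0=P$. It also shows that $\kappa$ is the largest, over $v$, of the maximal correlation between $\Xo_v$ and $\Xin_v$.

\begin{thm}\label{thm:effective}
Let Assumptions~\ref{as:irr} and~\ref{as:loop} hold, and put $t=\alpha\gamma$.
\begin{enumerate}
\item We have $P_t\one=P_t^*\one=\one$ and $\|P_t\|\le1$. For every reward function,
\begin{equation}
w=(I-\gamma P_t)^{-1}r .
\label{eq:effective}
\end{equation}
\item For every $f:\cS\to\R$,
\begin{equation}
\frac{1-t\kappa}{1+t\kappa}\,\ip{f}{(I-P)f}\le\ip{f}{(I-P_t)f}\le\frac{1+t\kappa}{1-t\kappa}\,\ip{f}{(I-P)f}.
\label{eq:harnack}
\end{equation}
For each $t$, both constants are best possible among chains with $\kappa=1$.
\item With $\delta=\gamma(I-tQK)^{-1}QTw\in\cH_0$,
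\begin{equation}
\E[\theta_\infty](v)=w(v)+\alpha\sum_y c(v,y)\,\E_y[\tau_v]\,\delta(v,y).
\label{eq:mean}
\end{equation}
In particular, $\E[\theta_\infty]=w$ if the chain is \emph{balanced}, meaning that for each $v$ the time $\E_y[\tau_v]$ is the same for all successors $y$ of $v$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{sec:proof-effective}. The matrix $P_t$ may have negative entries, so it need not be a Markov kernel. To interpret \eqref{eq:harnack}, rewrite \eqref{eq:effective} as
\[
(1-\gamma)w=\Big(I+\frac{\gamma}{1-\gamma}(I-P_t)\Big)^{-1}r .
\]
Multiplying $I-P$ by a constant has the same effect as multiplying the horizon $\gamma/(1-\gamma)$ by that constant. In the sense of quadratic forms, the stepsize therefore distorts the horizon by a factor of at most $\frac{1+\alpha\gamma}{1-\alpha\gamma}$, however slowly the chain mixes.

\subsection{A Sharp Bound on the Bias}
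\label{sec:sharp}

\begin{thm}\label{thm:sharp}
Under Assumptions~\ref{as:irr} and~\ref{as:loop},
\begin{equation}
\|w-V\|\le\frac{\alpha\gamma\kappa}{\sqrt{1-(\alpha\gamma\kappa)^2}}\cdot\frac{\sigma}{\sqrt{1-\gamma^2}} .
\label{eq:sharp}
\end{equation}
More precisely, if $\kappa>0$ then $w-V=\sum_{i\ge1}(\alpha\gamma\kappa)^ib_i$, where the vectors $b_i$ do not depend on $\alpha$ and $\sum_i\|b_i\|^2\le\sigma^2/(1-\gamma^2)$. For every $\alpha$ and $\gamma$, equality holds in \eqref{eq:sharp} for some instance with at most four states and $\sigma>0$.
\end{thm}

The proof is in Appendix~\ref{sec:proof-sharp}. A perturbation argument based on $\|(I-\gamma P)^{-1}\|=(1-\gamma)^{-1}$ would multiply $\sigma$ by the full horizon. The theorem shows that the correct factor is its square root.

\subsection{Reversible Chains and Horizon Shrinkage}
\label{sec:reversible}

For $a\in[0,\gamma]$ define
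\[
m_a(x)=\frac{x+a}{1+ax},\qquad \gamma_a=\frac{\gamma-a}{1-a\gamma}\in[0,\gamma].
\]
Since $(1+ax)(1-\gamma m_a(x))=(1-a\gamma)(1-\gamma_ax)$, we have
\begin{equation}
\big(I-\gamma m_a(P)\big)^{-1}r=\frac{1-\gamma_a}{1-\gamma}\cdot\frac{I+aP}{1+a}\,V_{\gamma_a},
\qquad
\frac{1+\gamma_a}{1-\gamma_a}=\frac{1-a}{1+a}\cdot\frac{1+\gamma}{1-\gamma}.
\label{eq:mobius}
\end{equation}
Thus replacing $P$ by $m_a(P)$ lowers the discount factor to $\gamma_a$, up to one lazy step of the chain and a normalization that preserves the values of constant rewards.

Under Assumptions~\ref{as:irr}--\ref{as:rev}, regard the chain as an electrical network with conductances $c$. Let $e$ be its number of undirected edges and $\cR$ its effective resistance. Let $\kappa_-$ and $\kappa_+$ be the minimum and the maximum of
\begin{equation}
\frac{-\frac12\sum_{y,y'}j(y)j(y')\,\cR(y,y')}{\sum_y j(y)^2/c(v,y)}
\label{eq:ratio}
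\end{equation}
over all states $v$ and all nonzero functions $j$ on the neighbors of $v$ with $\sum_yj(y)=0$. The numerator is the energy of the electrical flow with sources $j$. The denominator is the energy of the flow with the same sources that uses only the edges at $v$.

\begin{thm}\label{thm:reversible}
Let Assumptions~\ref{as:irr}--\ref{as:rev} hold, and put $t=\alpha\gamma$.
\begin{enumerate}
\item We have $0<\kappa_-\le\frac{n-2}{2e-n}\le\kappa_+=\kappa\le1$.
\item The operator $P_t$ is self-adjoint, is nondecreasing in $t$, and satisfies
\begin{equation}
P\preceq m_{t\kappa_-}(P)\preceq P_t\preceq m_{t\kappa_+}(P)\preceq m_t(P).
\label{eq:sandwich}
\end{equation}
Moreover, $P_t=m_t(P)$ if and only if the network is a tree.
\item For every reward function,
\begin{equation}
\frac{\alpha\kappa_-}{1+t\kappa_-}\,\sigma^2\le\ip{r}{w-V}\le\frac{\alpha\kappa_+}{1-t\kappa_+}\,\sigma^2 .
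\label{eq:sign}
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{sec:proof-reversible}. By \eqref{eq:sign}, the bias is always aligned with the immediate reward, and $w=V$ only if $\sigma=0$. For the iteration \eqref{eq:td}, the sufficient condition for zero bias in \cite[Corollary 4.5]{HCX22} is exactly $\sigma=0$. On reversible chains that condition is thus also necessary for $w=V$. Reversibility cannot be dropped from \eqref{eq:sandwich}, because the upper constant in \eqref{eq:harnack} is sharp.

When $\kappa_-=\kappa_+$, the theorem gives a closed form. Recall that a graph is \emph{2-arc-transitive} if its automorphisms act transitively on the oriented paths of length two.

\begin{cor}\label{cor:exact}
Let Assumptions~\ref{as:irr}--\ref{as:rev} hold. Suppose that either (a) the network is a tree, with arbitrary conductances, or (b) $P$ is the simple random walk on a regular 2-arc-transitive graph. Then $\kappa=\frac{n-2}{2e-n}$ and
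\begin{equation}
w=\frac{(I+aP)V_{\gamma_a}}{1-a\gamma},\qquad a=\alpha\gamma\kappa .
\label{eq:exact}
\end{equation}
In case (b) we also have $\E[\theta_\infty]=w$.
\end{cor}

Trees have $\kappa=1$, which gives \eqref{eq:tree-intro}. The cycle has $\kappa=1-2/n$, the complete graph has $\kappa=1/n$, and the $d$-dimensional hypercube has $\kappa=(1-2^{1-d})/(d-1)$.

On these chains one run suffices to remove the bias, provided $\alpha\kappa<1$. Choose $\tilde\gamma\in(\gamma,1)$ such that $\tilde\gamma(1-\alpha\kappa)/(1-\alpha\kappa\tilde\gamma^2)=\gamma$, and let $\tilde w$ be the limit of TD run with discount factor $\tilde\gamma$. With $a=\alpha\tilde\gamma\kappa$, equation \eqref{eq:exact} and the identity $\gamma PV=V-r$ give
\[
V=\frac{(\tilde\gamma-a)\tilde w+ar}{\gamma+a}.
\]
On a tree, this correction requires no knowledge of the transition probabilities.

\subsection{Implications for Gridworlds}
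\label{sec:grid}

Tori are in general not 2-arc-transitive. Nevertheless, one discount factor describes the limit up to a bounded error. For $d\ge2$ and $N\ge3$, let
\begin{equation}
\kappa_{d,N}=\frac1{N^d}\sum_{\omega\ne0}\frac{\sin^2\omega_1}{\sum_{j=1}^d(1-\cos\omega_j)},
\label{eq:kappa-torus}
\end{equation}
where $\omega$ ranges over $\frac{2\pi}{N}\{0,\ldots,N-1\}^d$.

\begin{thm}\label{thm:grid}
Let $P$ be the simple random walk on $(\Z/N\Z)^d$. Let $\alpha\in(0,1]$, $\gamma\in(0,1)$ and $a=\alpha\gamma\kappa_{d,N}$. For every reward function,
\begin{equation}
\Big\|\E[\theta_\infty]-\frac{1-\gamma_a}{1-\gamma}\,V_{\gamma_a}\Big\|\le4\alpha\|r\| .
\label{eq:grid}
\end{equation}
Moreover, $\frac1{4d}\le\kappa_{d,N}\le\frac1d$, and $\kappa_{2,N}\to1-2/\pi$ as $N\to\infty$.
\end{thm}

The proof is in Appendix~\ref{sec:proof-grid}. For fixed $d$, the bias itself can be of order $\alpha\|r\|/(1-\gamma)$; see Appendix~\ref{sec:proof-extremal}. The remainder in \eqref{eq:grid} is smaller by a full factor of the horizon. The ratio of the two horizons is $\frac{1-\gamma}{1-\gamma_a}=\frac{1-a\gamma}{1+a}$. For $d=2$, it tends to \eqref{eq:grid-intro} as $N\to\infty$ and $\gamma\to1$.

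\subsection{Chains with Self-Transitions}
\label{sec:loops}

Let $\hat P(u,v)=\one\{u\ne v\}P(u,v)/(1-P(u,u))$ be the kernel of the jump chain, and let $\hat P_t$ be its effective operator. Let $\Lambda$ be the diagonal matrix with entries $P(v,v)/(1-P(v,v))$.

\begin{thm}\label{thm:loops}
Let Assumption~\ref{as:irr} hold, and put $t=\alpha\gamma$.
\begin{enumerate}
\item The vector $w$ is the unique solution of
\begin{equation}
w-\Lambda\rho=r+\gamma\hat P_t(w-\alpha\Lambda\rho),\qquad\text{where }\rho=r-(1-\gamma)w .
\label{eq:loops}
\end{equation}
\item Both $w$ and $\E[\theta_\infty]$ are rational functions of $\alpha$ that equal $V$ at $\alpha=0$ and have no poles in the disc $|\alpha|<1/\gamma$. Their power series therefore converge to them on all of $(0,1]$.
\item We have
\begin{equation}
\|\E[\theta_\infty]-V\|\le\frac{3\alpha\,\spn(r)}{1-\gamma}.
\label{eq:universal}
\end{equation}
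This order is attained for all $\alpha\in(0,1]$ along a sequence of instances with $\gamma\to1$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{sec:proof-loops}. For a birth--death chain with arbitrary holding probabilities, \eqref{eq:loops} is explicit, since $\hat P_t=m_t(\hat P)$.

\section{Worked Examples}
\label{sec:examples}

The numbers in this section are evaluations of the formulas above. No simulation is involved.

\subsection{A Three-State Chain}

Consider the simple random walk on the path $\{-1,0,1\}$ with $r(s)=s$, so that $V=r$. By symmetry, $w(0)=0$. Whenever the chain is at $1$, the entry $\theta(0)$ has just been moved toward $\gamma\theta(1)$, so its conditional mean is $\alpha\gamma w(1)$. The update at $1$ then reads back part of its own value, and $w(1)=1+\alpha\gamma^2w(1)$. Hence $w=r/(1-\alpha\gamma^2)$, in agreement with \eqref{eq:tree-intro}.

\subsection{Effective Horizons}

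For $\gamma=0.99$ the nominal horizon is $100$. The effective horizon $1/(1-\gamma_a)$ takes the following values.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $\alpha=0.1$ & $\alpha=0.5$ & $\alpha=1$\\
\hline
Any tree & $82.1$ & $34.1$ & $1$\\
Planar torus, $N\to\infty$ & $93.1$ & $69.7$ & $47.4$\\
Complete graph, $n\to\infty$ & $100$ & $100$ & $100$\\
\hline
\end{tabular}
\end{center}

\subsection{Comparison with the Mixing Time}

Fast mixing does not make $\kappa$ small. For the simple random walk on a graph of maximum degree $k$, equation \eqref{eq:degree} gives $\kappa_-\ge1/(2k)$. By \eqref{eq:sign}, for $\alpha\le1/2$ the quantity $\ip{r}{w-V}$ is of order $\alpha\sigma^2$ on a cubic expander, just as it is on a path.

Slow mixing does not make $\kappa$ large. Take any connected graph, replace each vertex by $q$ copies, and join all copies of adjacent vertices. The new walk projects onto the old one, so it mixes no faster. Sources on the neighbors of $v$ can now be routed in equal parts through the $q$ copies of $v$. Thomson's principle and \eqref{eq:ratio} then give $\kappa\le1/q$.

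Without reversibility, $\kappa$ can vanish on a chain that is not deterministic. Arrange the states in three layers, and let the chain move to a uniform state of the next layer in cyclic order. Then $\Xo_v$ and $\Xin_v$ are independent and the chain is balanced. Hence $\E[\theta_\infty]=V$ for all $r$ and $\alpha$, even when $\sigma>0$.

\section{Proof Outline}
\label{sec:outline}

\subsection{An Equation on Edges}

All our results start from one identity. Let $(\theta^\circ_k)$ be the stationary iterate of Lemma~\ref{lem:stationary}, and define the mean TD error on an edge by
\[
\delta(u,v)=\E\big[r(s_0)+\gamma\theta^\circ_0(s_1)-\theta^\circ_0(s_0)\mid s_0=u,\ s_1=v\big].
\]
Let $L:\cH\to\cH$ denote multiplication by $\one\{u=v\}$.

\begin{proposition}\label{prop:edge}
Let Assumption~\ref{as:irr} hold, and put $t=\alpha\gamma$. Then $\delta\in\cH_0$ and
\begin{equation}
Sw+\delta=Sr+K(\gamma Sw+t\delta)-tL\delta .
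\label{eq:edge}
\end{equation}
Moreover, \eqref{eq:mean} holds with this $\delta$, and $\|\E[\theta_\infty]-w\|_\infty\le\alpha\|\delta\|_\infty$.
\end{proposition}

The reason is that the entry $\theta(v)$ is frozen during an excursion from $v$. When the last step of the excursion reads this entry, it sees the value written by the first step. The proof is in Appendix~\ref{sec:proof-edge}.

\subsection{Proof Outline of Theorems~\ref{thm:effective} and~\ref{thm:sharp}}

When $L=0$, equation \eqref{eq:edge} is a pair of linear equations for $w$ and $\delta$. Eliminating $\delta$ gives the effective Bellman equation, and eliminating $w$ gives the series in $\alpha$. Since $K$ is a contraction, the squared norms of the coefficients of the series are dominated by a telescoping sum. This yields the square root of the horizon in \eqref{eq:sharp}.

\subsection{Proof Outline of Theorems~\ref{thm:reversible} and~\ref{thm:grid}}

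For a reversible chain we factor $K=RY$. Here $R$ reverses edges, and $Y$ is a positive definite operator whose Rayleigh quotients on $\cH_0$ are given by \eqref{eq:ratio}. The operator $P_t$ turns out to be monotone in $tY$. When $Y$ is a scalar on $\cH_0$, the relation $R^2=I$ reduces $P_t$ to a M\"obius transform of $P$. On the torus, $Y$ has at most two eigenvalues on $\cH_0$. We compute the Fourier multiplier of $P_t$ exactly and show that one of the two eigenvalues has only a bounded effect.

\section{Conclusion}
\label{sec:conclusion}

The limit of constant-stepsize tabular TD(0) solves the Bellman equation of an effective operator built from the excursions of the chain. On reversible chains without self-transitions, the stepsize shortens the horizon by an amount that can be read from effective resistances.

Our results concern means and not fluctuations. The exact constant in \eqref{eq:sharp} and the sign in \eqref{eq:sign} are proved for $w$, and they transfer to $\E[\theta_\infty]$ on balanced chains. We do not know whether the sign persists for $\E[\theta_\infty]$ on every reversible chain without self-transitions. It is also open whether TD($\lambda$), or TD with linear features, admits a comparable effective operator.

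\appendix

\section{Proofs}
\label{sec:proofs}

The optimality claims in Theorems~\ref{thm:effective}, \ref{thm:sharp} and~\ref{thm:loops} are proved together in Appendix~\ref{sec:proof-extremal}. No other proof depends on them.

\subsection{Proof of Proposition~\ref{prop:edge}}
\label{sec:proof-edge}

This subsection uses only Assumption~\ref{as:irr}. Let $(s_k)_{k\in\Z}$ be the two-sided stationary chain, and let $\cI=\big[\frac{\min r}{1-\gamma},\frac{\max r}{1-\gamma}\big]$.

\begin{lem}\label{lem:stationary}
The recursion \eqref{eq:td} has a solution $(\theta_k^\circ)_{k\in\Z}$ with values in $\cI^{\cS}$ such that $\theta^\circ_k$ is a fixed measurable function of $(s_k,s_{k-1},\ldots)$. For every initial condition, the limits in \eqref{eq:limits} exist almost surely and equal $\E[\theta_0^\circ]$ and $\E[\theta^\circ_0(v)\mid s_0=v]$, respectively.
\end{lem}

\begin{proof}
Let $\Phi_k$ be the affine map $\theta_k\mapsto\theta_{k+1}$. It maps $\cI^\cS$ into itself and is nonexpansive in the sup norm. Suppose that two solutions are at distance $M$ at some time. Once an entry has been updated, the two solutions differ in that entry by at most $(1-\alpha+\alpha\gamma)M$, and later updates preserve this bound. Hence the composition of the maps over a time window that visits every state contracts distances by the factor $1-\alpha(1-\gamma)$.

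Almost surely there are infinitely many disjoint such windows in each time direction. The nested compact sets $\Phi_{k-1}\circ\cdots\circ\Phi_{k-j}(\cI^\cS)$ therefore shrink to a point $\theta_k^\circ$ as $j\to\infty$. These points solve \eqref{eq:td}, and $\theta_k-\theta^\circ_k\to0$ for any other solution. An irreducible stationary chain is ergodic, so Birkhoff's theorem gives the two limits. Since $\mu$ has full support, they hold for every initial state.
\end{proof}

For $u\ne v$, let $G_v(y,u)=\sum_{k\ge0}\PP_y(s_k=u,\ \tau_v>k)$. Partition the event $\{s_0=u\}$ into the events
\[
A_{j,y}=\{s_{-j}=v,\ s_{-j+1}=y,\ s_i\neq v\text{ for }-j<i\le0,\ s_0=u\},\qquad j\ge1,\ y\in\cS .
\]
The Markov property gives $\sum_j\PP(A_{j,y})=c(v,y)G_v(y,u)$. Summing over $y$, we obtain
\begin{equation}
\sum_yc(v,y)G_v(y,u)=\mu(u).
\label{eq:lastexit}
\end{equation}

\begin{lem}\label{lem:K}
For an edge $(u,v)$ with $u\neq v$,
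\begin{equation}
(K\phi)(u,v)=\frac1{\mu(u)}\sum_yc(v,y)G_v(y,u)\,\phi(v,y),
\label{eq:K}
\end{equation}
and for an edge $(v,v)$ we have $(K\phi)(v,v)=\phi(v,v)$. Moreover, $\|K\|\le1$, $KS=T$ and $K^*T=S$.
\end{lem}

\begin{proof}
For $u\ne v$ we have $\PP(\Xo_v=y,\Xin_v=u)=P(v,y)G_v(y,u)P(u,v)$. By \eqref{eq:lastexit}, $\PP(\Xin_v=u)=c(u,v)/\mu(v)$, and \eqref{eq:K} follows. The events $\{\Xin_v=v\}$ and $\{\Xo_v=v\}$ coincide and have probability $c(v,v)/\mu(v)$. Consequently,
\[
\|K\phi\|^2=\sum_v\mu(v)\,\E\Big[\E[\phi(v,\Xo_v)\mid\Xin_v]^2\Big],\qquad
\|\phi\|^2=\sum_v\mu(v)\,\E\big[\phi(v,\Xo_v)^2\big].
\]
Jensen's inequality gives $\|K\|\le1$. Since $\phi\in\cH_0$ means that $\E\phi(v,\Xo_v)=0$ for all $v$, the same display identifies $\|KQ\|$ with the largest maximal correlation. The identity $KS=T$ is immediate from the definition. Finally, $\|KSf\|=\|Sf\|$ and $I-K^*K\succeq0$, so $K^*KSf=Sf$.
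\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edge}]
Let $z(u,v)=\E[\theta^\circ_0(v)\mid s_0=u]$, so that $z(v,v)=w(v)$. Given $s_0$, the vector $\theta_0^\circ$ is independent of $s_1$. Hence
\begin{equation}
\delta(u,v)=r(u)+\gamma z(u,v)-w(u).
\label{eq:delta-z}
\end{equation}
Stationarity gives $0=\E[\theta^\circ_1(u)-\theta^\circ_0(u)]=\alpha\sum_vc(u,v)\delta(u,v)$, so $\delta\in\cH_0$.

Let $u\neq v$. On $A_{j,y}$ we have $\theta^\circ_0(v)=\theta^\circ_{-j+1}(v)$, which is a function of the path up to time $-j+1$. By the Markov property at that time and by stationarity, its conditional mean on $A_{j,y}$ is
\[
\E[\theta^\circ_1(v)\mid s_0=v,\ s_1=y]=w(v)+\alpha\delta(v,y).
\]
Summing over $j$ and $y$ and using \eqref{eq:lastexit}, we get
\begin{equation}
z(u,v)=w(v)+\frac{\alpha}{\mu(u)}\sum_yc(v,y)G_v(y,u)\,\delta(v,y).
\label{eq:z}
\end{equation}
By Lemma~\ref{lem:K}, the restriction of $z$ to the edges therefore equals $K(Sw+\alpha\delta)-\alpha L\delta$. Substituting this into \eqref{eq:delta-z} proves \eqref{eq:edge}.

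Finally, $\E[\theta_\infty](v)=\sum_u\mu(u)z(u,v)$ and $\sum_{u\neq v}G_v(y,u)=\E_y[\tau_v]$, which gives \eqref{eq:mean}. By \eqref{eq:lastexit} and \eqref{eq:z}, $|z(u,v)-w(v)|\le\alpha\|\delta\|_\infty$ for all $u,v$. This gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:effective}}
\label{sec:proof-effective}

With respect to the decomposition $\cH=\operatorname{ran}S\oplus\cH_0$, the four blocks of $K$ are
\[
P=S^*KS,\qquad B=S^*KQ,\qquad C=QKS=QT,\qquad D=QKQ .
\]
Expanding the Neumann series in the definition of $P_t$ gives, for complex $|t|<1$,
\begin{equation}
P_t=P+tB(I-tD)^{-1}C=S^*(I-tKQ)^{-1}T .
\label{eq:blocks}
\end{equation}

\begin{lem}\label{lem:eliminate}
Let $|t|<1$, let $f,g$ be functions on $\cS$, and let $\xi\in\cH_0$, with complex values allowed. Then $Sg+\xi=K(Sf+t\xi)$ if and only if $\xi=(I-tD)^{-1}Cf$ and $g=P_tf$. Moreover, $\|P_t\|\le1$.
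\end{lem}

\begin{proof}
Applying $Q$ and $S^*$ splits the equation into $\xi=Cf+tD\xi$ and $g=Pf+tB\xi$. This proves the equivalence. Since $\|K\|\le1$, the equation implies $\|g\|^2+\|\xi\|^2\le\|f\|^2+|t|^2\|\xi\|^2$. Hence $\|P_tf\|\le\|f\|$.
\end{proof}

\subsubsection*{Parts 1 and 3}

Under Assumption~\ref{as:loop} we have $L=0$. Apply Lemma~\ref{lem:eliminate} to \eqref{eq:edge} with $f=\gamma w$, $g=w-r$ and $\xi=\delta$. This gives $w=r+\gamma P_tw$ and the stated formula for $\delta$. The operator $I-\gamma P_t$ is invertible because $\|P_t\|\le1$.

We have $C\one=Q\one=0$ and $B^*\one=QK^*T\one=QS\one=0$. By \eqref{eq:blocks}, both $P_t$ and $P_t^*$ fix $\one$. Equation \eqref{eq:mean} is part of Proposition~\ref{prop:edge}. For a balanced chain, the sum in it vanishes because $\delta\in\cH_0$.

\subsubsection*{Part 2}

Let $\phi=Tf-Sf$ and $M=KQ$, so that $\|M\|=\kappa$. Then $\ip{f}{(I-P)f}=\frac12\|\phi\|^2$. Since $QS=0$ and $K^*T=S$, we have $Cf=Q\phi$ and $B^*f=QK^*Sf=-QK^*\phi$. Equation \eqref{eq:blocks} now gives
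\begin{equation}
2\ip{f}{(I-P_t)f}=\|\phi\|^2+2\sum_{i\ge1}t^i\ip{\phi}{M^i\phi}=\ip{\phi}{(I+tM)(I-tM)^{-1}\phi}.
\label{eq:kubo}
\end{equation}
We may assume $\phi\neq0$. Put $\chi=(I-tM)^{-1}\phi$ and $b=\|tM\chi\|/\|\chi\|\le t\kappa$. The right side of \eqref{eq:kubo} equals
\[
\ip{\chi-tM\chi}{\chi+tM\chi}=(1-b^2)\|\chi\|^2 .
\]
Also $(1-b)\|\chi\|\le\|\phi\|\le(1+b)\|\chi\|$. The ratio of \eqref{eq:kubo} to $\|\phi\|^2$ thus lies between $\frac{1-b}{1+b}$ and $\frac{1+b}{1-b}$, which proves \eqref{eq:harnack}. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{sec:proof-sharp}

Define operators on $\cH_0$ by $W=(I-\gamma P)^{-1}B$ and $U=D+\gamma CW$. With $L=0$, the two components of \eqref{eq:edge} are
\[
w=r+\gamma Pw+tB\delta,\qquad \delta=\gamma Cw+tD\delta .
\]
Since $\gamma CV=\delta^*$, they can be rewritten as
\begin{equation}
w-V=tW\delta,\qquad \delta=\delta^*+tU\delta .
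\label{eq:WU}
\end{equation}

For $\xi\in\cH_0$, the definitions give $\gamma PW\xi+B\xi=W\xi$ and $\gamma CW\xi+D\xi=U\xi$. Equivalently,
\[
SW\xi+U\xi=K(\gamma SW\xi+\xi)=\gamma TW\xi+K\xi .
\]
The two terms on the left are orthogonal. So are the two on the right, because $K^*T=S$. Taking squared norms, we obtain
\begin{equation}
(1-\gamma^2)\|W\xi\|^2+\|U\xi\|^2=\|K\xi\|^2\le\kappa^2\|\xi\|^2 .
\label{eq:energy}
\end{equation}

If $\kappa=0$, then $W=0$ and $w=V$. Otherwise, let $\xi_i=\kappa^{-i}U^i\delta^*$ and $b_i=\kappa^{-1}W\xi_{i-1}$. Since $\|U\|\le\kappa\le1$, equation \eqref{eq:WU} gives $w-V=\sum_{i\ge1}(t\kappa)^ib_i$. By \eqref{eq:energy},
\[
(1-\gamma^2)\|b_i\|^2\le\|\xi_{i-1}\|^2-\|\xi_i\|^2 .
\]
Summing over $i$ gives $\sum_i\|b_i\|^2\le\sigma^2/(1-\gamma^2)$. The Cauchy--Schwarz inequality then gives \eqref{eq:sharp}. \qed

\subsection{Proof of Theorem~\ref{thm:reversible} and Corollary~\ref{cor:exact}}
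\label{sec:proof-reversible}

Let $g_v$ be the inverse of the Laplacian $\operatorname{diag}(\mu)(I-P)$ with row and column $v$ deleted. It is symmetric and positive definite, and $g_v(y,u)=G_v(y,u)/\mu(u)$. We use three classical facts about finite connected networks \cite{LP16}.
\begin{itemize}
\item For $y,y'\ne v$, we have $\cR(y,v)=g_v(y,y)$ and $\cR(y,y')=g_v(y,y)+g_v(y',y')-2g_v(y,y')$.
\item (Foster's theorem \cite{Fos49}.) The sum of $c(u,v)\cR(u,v)$ over the undirected edges equals $n-1$.
\item (Thomson's principle.) Among the flows with given sources, the electrical flow has the least energy. This fact is used only in Section~\ref{sec:examples}.
\end{itemize}

\subsubsection*{Step 1: Factorization of $K$}

Let $(R\phi)(u,v)=\phi(v,u)$. By reversibility, $R$ is self-adjoint and $R^2=I$. Put $Y=RK$. By \eqref{eq:K},
\begin{equation}
(Y\phi)(v,u)=\sum_yg_v(u,y)\,c(v,y)\,\phi(v,y).
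\label{eq:Y}
\end{equation}
Thus $Y$ is block diagonal, with one block for the edges leaving each state, and it is self-adjoint. Writing $j_v(y)=c(v,y)\phi(v,y)$, we have
\[
\ip{\phi}{Y\phi}=\sum_vj_v^\top g_vj_v,\qquad \|\phi\|^2=\sum_{v,y}\frac{j_v(y)^2}{c(v,y)} .
\]
Hence $Y\succ0$. Also $Y\preceq I$, since $\|K\|\le1$. Because $YS=RT=S$, the space $\cH_0$ is invariant under $Y$. Let $Y_0$ be the restriction of $Y$ to $\cH_0$.

For $\phi\in\cH_0$, each $j_v$ sums to zero, and then $j_v^\top g_vj_v$ equals the numerator of \eqref{eq:ratio}. So $\kappa_-$ and $\kappa_+$ are the extreme eigenvalues of $Y_0$, and $\kappa=\|RYQ\|=\kappa_+$. By \eqref{eq:Y} and Foster's theorem, $\tr Y=2(n-1)$. Therefore
\begin{equation}
\tr Y_0=n-2,\qquad \dim\cH_0=2e-n .
\label{eq:trace}
\end{equation}
This proves Part 1. We record one further bound. The Laplacian with unit conductances of a graph of maximum degree $k$ has norm at most $2k$, and so do its principal submatrices. For the simple random walk on such a graph,
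\begin{equation}
\kappa_-\ge\frac1{2k}.
\label{eq:degree}
\end{equation}

\subsubsection*{Step 2: Monotonicity}

Let $R_0=QRQ$, acting on $\cH_0$. Since $C=QRS$, we have $B=C^*Y_0$ and $D=R_0Y_0$. For $t\in(0,1)$, equation \eqref{eq:blocks} becomes
\begin{equation}
P_t=P+C^*\big((tY_0)^{-1}-R_0\big)^{-1}C .
\label{eq:monotone}
\end{equation}
Here $(tY_0)^{-1}-R_0\succeq(t^{-1}-1)I\succ0$. Inversion reverses the order of positive definite operators. Hence $P_t$ is self-adjoint, and the right side of \eqref{eq:monotone} is nondecreasing in $tY_0$.

The blocks of the identity $R^2=I$ give $C^*C=I-P^2$ and $R_0C=-CP$. For $a\in(0,1)$ it follows that
\begin{equation}
(a^{-1}I-R_0)^{-1}C=aC(I+aP)^{-1}.
\label{eq:intertwine}
\end{equation}
Replacing $tY_0$ by $aI$ in \eqref{eq:monotone} therefore yields $P+a(I-P^2)(I+aP)^{-1}=m_a(P)$. Since $t\kappa_-I\preceq tY_0\preceq t\kappa_+I\preceq tI$, we obtain \eqref{eq:sandwich}.

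\subsubsection*{Step 3: The Case of Equality}

By \eqref{eq:trace} and the bound $Y_0\preceq I$, we have $Y_0=I$ if and only if $e=n-1$, that is, if and only if the network is a tree. In that case $P_t=m_t(P)$.

Conversely, suppose that $P_t=m_t(P)$. Let $A_1=t^{-1}I-R_0$ and $A_2=(tY_0)^{-1}-R_0$. Then $A_1^{-1}-A_2^{-1}\succeq0$ and $C^*(A_1^{-1}-A_2^{-1})C=0$. Hence
\[
0=(A_1^{-1}-A_2^{-1})C=A_2^{-1}(A_2-A_1)A_1^{-1}C .
\]
By \eqref{eq:intertwine}, this implies $(Y_0^{-1}-I)C=0$. Now $(Cf)(v,y)=f(y)-Pf(v)$. As $f$ varies, the restriction of $Cf$ to the edges leaving $v$ ranges over all functions with mean zero under $P(v,\cdot)$. Since $Y_0$ is block diagonal, $Y_0=I$. This completes Part 2.

\subsubsection*{Step 4: The Sign of the Bias}

For $x\in[-1,1]$, let $\zeta(x)=(\gamma-x)/(1-\gamma x)\in[-1,1]$. A direct calculation gives
\begin{equation}
\frac1{1-\gamma m_a(x)}-\frac1{1-\gamma x}=\frac{a\gamma(1-x^2)}{(1-\gamma x)^2\,(1-a\zeta(x))}.
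\label{eq:scalar}
\end{equation}
Since $V=(I-\gamma P)^{-1}r$ and $\sigma^2=\gamma^2\ip{V}{(I-P^2)V}$, the spectral theorem yields
\[
\frac{a\sigma^2}{\gamma(1+a)}\le\ip{r}{(I-\gamma m_a(P))^{-1}r-V}\le\frac{a\sigma^2}{\gamma(1-a)} .
\]
By \eqref{eq:sandwich}, the operator $(I-\gamma P_t)^{-1}$ lies between the operators $(I-\gamma m_a(P))^{-1}$ with $a=t\kappa_-$ and $a=t\kappa_+$. Together with \eqref{eq:effective}, this proves \eqref{eq:sign}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
In case (a), Step 3 gives $\kappa_-=\kappa_+=1$. In case (b), all edges have the same conductance $c_0$, and all pairs of distinct neighbors of a state have the same effective resistance $\cR_0$. The ratio \eqref{eq:ratio} is then identically $c_0\cR_0/2$, so again $\kappa_-=\kappa_+$. In both cases, Theorem~\ref{thm:reversible} gives the value of $\kappa$ and the identity $P_t=m_{t\kappa}(P)$. Equation \eqref{eq:exact} follows from \eqref{eq:effective} and \eqref{eq:mobius}, since $\frac{1-\gamma_a}{1-\gamma}=\frac{1+a}{1-a\gamma}$. In case (b), the automorphisms also act transitively on directed edges, so the chain is balanced.
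\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}
\label{sec:proof-grid}

The torus is balanced by symmetry, so $\E[\theta_\infty]=(I-\gamma P_t)^{-1}r$ with $t=\alpha\gamma$. Let $e_1,\ldots,e_d$ be the coordinate directions.

\subsubsection*{Step 1: The Spectrum of $Y$}

By \eqref{eq:Y}, every block of $Y$ is the matrix $(g(y,y'))_{y,y'\in\{\pm e_j\}}$, where $g$ is the inverse of the Laplacian with unit conductances and with row and column $0$ deleted. By symmetry, an entry depends only on whether $y'=y$, $y'=-y$, or the two directions lie on different axes. The block therefore acts as a scalar $\kappa_{\rm o}$ on odd vectors, and as a scalar $\kappa_{\rm e}$ on even vectors with sum zero.

The scalar $\kappa_{\rm o}=g(e_1,e_1)-g(e_1,-e_1)$ is half the effective resistance between $e_1$ and $-e_1$ for unit conductances. In the Fourier basis, this resistance is
\[
\frac1{N^d}\sum_{\omega\neq0}\frac{|e^{\mathrm i\omega_1}-e^{-\mathrm i\omega_1}|^2}{2\sum_j(1-\cos\omega_j)} .
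\]
Hence $\kappa_{\rm o}=\kappa_{d,N}$. Equation \eqref{eq:trace} gives $d\kappa_{\rm o}+(d-1)\kappa_{\rm e}<1$. Together with \eqref{eq:degree}, this shows that
\begin{equation}
\frac1{4d}\le\kappa_{\rm o}\le\frac1d,\qquad 0<(d-1)\kappa_{\rm e}\le\frac34 .
\label{eq:oe}
\end{equation}
We have $a=t\kappa_{\rm o}$, and we put $b=t\kappa_{\rm e}$.

\subsubsection*{Step 2: The Fourier Multiplier of $P_t$}

Let $f(u)=e^{\mathrm i\omega\cdot u}$. By \eqref{eq:blocks}, $P_tf=S^*\psi$, where $\psi$ is the unique solution of $\psi=RY(Sf+tQ\psi)$. The operators involved commute with translations, so
\[
\psi(u,u\pm e_j)=f(u)(x_j\pm\mathrm iy_j)
\]
for some complex numbers $x_j,y_j$. Thus $P_tf=pf$ with $p=\frac1d\sum_jx_j$.

Put $z_j=1+b(x_j-p)$. The function $Y(Sf+tQ\psi)$ takes the value $f(u)(z_j\pm\mathrm iay_j)$ at the edge $(u,u\pm e_j)$. Applying $R$ gives $x_j\pm\mathrm iy_j=e^{\pm\mathrm i\omega_j}(z_j\mp\mathrm iay_j)$, that is,
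\[
x_j=z_j\cos\omega_j+ay_j\sin\omega_j,\qquad y_j=z_j\sin\omega_j-ay_j\cos\omega_j .
\]
Eliminating $y_j$ gives $x_j=p_jz_j$, where $p_j=m_a(\cos\omega_j)$. Hence $z_j=(1-bp)/(1-bp_j)$. The numbers $z_j$ have average one, so
\begin{equation}
\frac1{1-bp}=\frac1d\sum_{j=1}^d\frac1{1-bp_j}.
\label{eq:symbol}
\end{equation}

\subsubsection*{Step 3: Comparison with $m_a(P)$}

The multiplier of $m_a(P)$ is $\bar p=m_a\big(\frac1d\sum_j\cos\omega_j\big)$. If $\omega=0$, then $p=\bar p=1$. Assume $\omega\ne0$, so that $p,\bar p\in[-1,1)$. Let $h(x)=1/(1-x)$, and for $\beta\ge0$ define
\[
\lambda_j(\beta)=\frac1{h(p_j)+\beta},\qquad F(\beta)=\frac{d}{\sum_j\lambda_j(\beta)}-\beta ,
\]
with $\lambda_j=0$ when $p_j=1$. Put $\beta_a=a/(1-a)$ and $\beta_b=b/(1-b)$. Then
\[
\frac1{h(x)+\beta_b}=\frac{(1-b)(1-x)}{1-bx},\qquad
\frac1{h(m_a(x))+\beta_a}=\frac{1-a}{1+a}(1-x).
\]
The first expression is an affine function of $1/(1-bx)$, so \eqref{eq:symbol} gives $h(p)=F(\beta_b)$. The second is an affine function of $x$, so $h(\bar p)=F(\beta_a)$.

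The derivative $F'=d\sum_j\lambda_j^2/(\sum_j\lambda_j)^2-1$ lies in $[0,d-1]$. By \eqref{eq:oe}, we have $(d-1)\beta_a\le t$ and $(d-1)\beta_b\le3t$. Therefore $|h(p)-h(\bar p)|\le3t$.

Now $1/(1-\gamma x)=h/(\gamma+(1-\gamma)h)$ with $h=h(x)\ge1/2$. On this range the derivative with respect to $h$ is positive and at most $4\gamma/(1+\gamma)^2\le1$. By Parseval's identity,
\begin{equation}
\big\|\E[\theta_\infty]-(I-\gamma m_a(P))^{-1}r\big\|\le3t\|r\| .
\label{eq:3t}
\end{equation}
Next, \eqref{eq:mobius} and the bound $\|(I-P)(I-\gamma_aP)^{-1}\|\le2/(1+\gamma_a)$ give
\[
\Big\|(I-\gamma m_a(P))^{-1}r-\frac{1-\gamma_a}{1-\gamma}V_{\gamma_a}\Big\|
=\frac{a\,\|(I-P)V_{\gamma_a}\|}{1-a\gamma}
\le\frac{2a\,\|r\|}{(1+\gamma)(1-a)}\le\alpha\|r\| .
\]
The last step uses $a\le\alpha\gamma/2$. Adding this bound to \eqref{eq:3t} proves \eqref{eq:grid}.

\subsubsection*{Step 4: The Planar Constant}

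The summand in \eqref{eq:kappa-torus} is bounded by $2$ and is continuous away from the origin of the frequency torus. The Riemann sums therefore converge to the integral. For $d=2$, we integrate first over $\omega_2$ and then substitute $x=\cos\omega_1$:
\[
\lim_{N\to\infty}\kappa_{2,N}
=\frac1\pi\int_0^\pi\frac{\sin^2\omega_1\,\mathrm d\omega_1}{\sqrt{(2-\cos\omega_1)^2-1}}
=\frac1\pi\int_{-1}^1\sqrt{\frac{1+x}{3-x}}\,\mathrm dx .
\]
With $x=1-2\cos\varphi$, this becomes $\frac2\pi\int_0^{\pi/2}(1-\cos\varphi)\,\mathrm d\varphi=1-\frac2\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:loops}}
\label{sec:proof-loops}

\subsubsection*{Parts 1 and 2}

Regard \eqref{eq:edge} as a square linear system in the unknowns $w$ and $\delta\in\cH_0$, for complex $|t|<1$. Hats denote the objects of the jump chain. Deleting repetitions from an excursion that leaves $v$ changes neither its first nor its last state. Hence $K$ coincides with $\hat K$ on the edges that are not loops.

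On a loop, \eqref{eq:edge} says that $\delta(v,v)=\rho(v)$. Given this, the condition $\delta\in\cH_0$ says that the restriction of $\delta$ to the other edges has the form $-\hat S\Lambda\rho+\xi$ with $\xi\in\hat\cH_0$. On those edges, \eqref{eq:edge} reads
\[
\hat S(w-\Lambda\rho-r)+\xi=\hat K\big(\hat S(\gamma w-t\Lambda\rho)+t\xi\big).
\]
By Lemma~\ref{lem:eliminate}, the solutions of \eqref{eq:edge} are thus in bijection with those of \eqref{eq:loops}.

For uniqueness, take $r=0$ and put $\Lambda'=(1-\gamma)\Lambda$. Then \eqref{eq:loops} becomes
\[
(I+\Lambda')w=\hat P_t(\gamma I+t\Lambda')w .
\]
The operator $\hat P_t$ is a contraction in $L^2(\hat\mu)$, and $|\gamma+t\lambda|<1+\lambda$ for every $\lambda\ge0$. Taking norms forces $w=0$.

The system \eqref{eq:edge} is therefore nonsingular for $|t|<1$, and its matrix is affine in $t$. By Cramer's rule, $w$ and $\delta$ are rational in $t=\alpha\gamma$ and have no poles in the unit disc. By \eqref{eq:mean}, the same holds for $\E[\theta_\infty]$. At $t=0$ the solution is $(V,\delta^*)$.

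\subsubsection*{Part 3}

Let $\Omega=\spn(r)/(1-\gamma)$ be the length of $\cI$. Both $\E[\theta_\infty]$ and $V$ lie in $\cI^\cS$, so \eqref{eq:universal} is immediate for $\alpha>1/2$. Assume $\alpha\le1/2$.

Put $J=\gamma SS^*+tQ$, so that $\|KJ\|\le\gamma$. Equation \eqref{eq:edge} gives
\[
w=w^0-tS^*(I-KJ)^{-1}L\delta,\qquad w^0:=S^*(I-KJ)^{-1}Sr .
\]
Since $w(v)\in\cI$, we have $|\delta(v,v)|=|r(v)-(1-\gamma)w(v)|\le\spn(r)$ on every loop. Hence $\|w-w^0\|\le\alpha\Omega$.

The vector $w^0$ comes from the solution of \eqref{eq:edge} with the term $tL\delta$ omitted. Appendix~\ref{sec:proof-sharp} uses only that equation and Lemma~\ref{lem:K}, so \eqref{eq:sharp} holds for $w^0$. To bound $\sigma$, note that it does not change when a constant is added to $r$. We may thus assume $\|r\|\le\spn(r)/2$. Since $\|V\|\le\|r\|+\gamma\|PV\|$,
\[
\sigma^2\le\gamma^2\max_{y\ge0}\big[(\|r\|+\gamma y)^2-y^2\big]=\frac{\gamma^2\|r\|^2}{1-\gamma^2}.
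\]
It follows that $\sigma/\sqrt{1-\gamma^2}\le\Omega/4$, and so $\|w^0-V\|\le\alpha\Omega/(2\sqrt3)$.

Finally, both $r(u)+\gamma\theta^\circ_0(v)$ and $\theta^\circ_0(u)$ lie in $\cI$, so $\|\delta\|_\infty\le\Omega$. Proposition~\ref{prop:edge} gives $\|\E[\theta_\infty]-w\|\le\alpha\Omega$. Adding the three bounds proves \eqref{eq:universal}. \qed

\subsection{Extremal Examples}
\label{sec:proof-extremal}

For $q\in(0,1)$, consider the chain on the path $\{1,2,3,4\}$ with
\[
P(1,2)=P(4,3)=1,\qquad P(2,1)=P(3,4)=q,\qquad P(2,3)=P(3,2)=1-q .
\]
The function $f=(1,q,-q,-1)$ satisfies $Pf=qf$. For $q=0$, we use instead the three-state chain of Section~\ref{sec:examples} with $f(s)=s$. These chains are trees, so $\kappa=1$ and $P_tf=m_t(q)f$.

\paragraph*{Equality in \eqref{eq:sharp}.}
Take $q=\gamma_t\in[0,1)$ and $r=(1-\gamma q)f$, so that $V=f$. Then $m_t(q)=\gamma$, and
\[
w-V=\Big(\frac{1-\gamma q}{1-\gamma^2}-1\Big)f=\frac{\gamma t}{1-\gamma t}f,
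\qquad
\sigma=\gamma\sqrt{1-q^2}\,\|f\|=\frac{\gamma\sqrt{(1-\gamma^2)(1-t^2)}}{1-\gamma t}\|f\| .
\]
This is equality in \eqref{eq:sharp}.

\paragraph*{The lower constant in \eqref{eq:harnack}.}
On the four-state chain, the ratio of the two quadratic forms at $f$ is $\frac{1-m_t(q)}{1-q}=\frac{1-t}{1+tq}$. It tends to $\frac{1-t}{1+t}$ as $q\to1$.

\paragraph*{The upper constant in \eqref{eq:harnack}.}
Take states $v$ and $v'$ for each $v\in\Z/N\Z$, where $N\ge3$. Let
\[
P(v,v+1)=p,\qquad P(v,v')=1-p,\qquad P(v',v)=1 .
\]
An excursion from $v$ ends through $v-1$ if and only if it begins with $v+1$. In particular, $\kappa=1$.

Let $f(v)=f(v')=\cos(2\pi v/N)$ and $\phi=Tf-Sf$. The function $\phi$ is supported on the edges $(v,v+1)$, and $K$ shifts it by one step along the cycle. Hence $\|K\phi-\phi\|=2\sin(\pi/N)\|\phi\|$. Also $\|\phi-Q\phi\|=\sqrt p\,\|\phi\|$. With $M=KQ$, it follows that
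\[
\|M^i\phi-\phi\|\le i\big(\sqrt p+2\pi/N\big)\|\phi\|,\qquad i\ge1 .
\]
By \eqref{eq:kubo}, the ratio of the two forms tends to $1+2\sum_{i\ge1}t^i=\frac{1+t}{1-t}$ as $p\to0$ and $N\to\infty$.

\paragraph*{The order in \eqref{eq:universal}.}
On the cycle of length $N\ge5$, take $r(v)=\cos(2\pi v/N)$ and $\gamma=\cos(2\pi/N)$. Then $Pr=\gamma r$. Corollary~\ref{cor:exact} and \eqref{eq:scalar} with $x=\gamma$ give
\[
\E[\theta_\infty]-V=\frac{\alpha\gamma^2(1-2/N)}{1-\gamma^2}\,r .
\]
Since $\|r\|=1/\sqrt2$ and $\spn(r)\le2$, this is at least a universal constant times $\alpha\spn(r)/(1-\gamma)$ in norm.

On a large torus, let $r(u)=\cos(2\pi u_1/N)$ and let $\gamma$ be its eigenvalue. The same calculation and \eqref{eq:3t} give
\[
\|\E[\theta_\infty]-V\|\ge\Big(\frac{\gamma^2}{4d(1-\gamma^2)}-3\Big)\alpha\|r\|,
\]
which is the order stated after Theorem~\ref{thm:grid}.

\end{document}
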